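# Adapting to Unknown Coordination in Nonstationary Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $K$-armed bandit with $M$ stationary segments, the minimax regret $\sqrt{KMT}$ pays for a search through all arms after every change. We show that one algorithm, given only $K$ and $T$, avoids this cost when the arms change in a coordinated way. Every environment has a catalogue of good arms, indexed by reward level, with a size $N$ and a crowding $\lambda\le K$. Up to logarithmic factors and a discretization term, our algorithm has regret $\sqrt{(\lambda M+K\min\{N,M\})T}$. It thus pays for the $K$ arms once per catalogue entry, and for only $\lambda$ arms per change. We give a matching lower bound over a wide range of parameters. The algorithm is nearly minimax optimal simultaneously for unrestricted changes, for the globally gradual changes of Komiyama, Fouché and Honda, and for changes driven by several hidden Lipschitz factors. When the arms form $g$ unknown groups that each change globally, its tracking cost is $\sqrt{gMT}$, which is also optimal.

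## 1. Introduction

### 1.1 Motivations

A nonstationary bandit algorithm must keep finding the best of $K$ arms while their mean rewards move. The standard theory lets every arm move on its own. Komiyama, Fouché and Honda (2021) observed that arms often move together. They formalized this as *global* change, in which any movement of one arm is accompanied by a comparable movement of all the others. They then showed that forced exploration can be dropped under this assumption.

In applications, coordination is usually partial and its form is unknown.

**Example 1 (A plant with subsystems).** Thousands of sensors are attached to a few machines. Sensors on one machine change together, while different machines change independently. The operator does not know the grouping.

**Example 2 (Hidden demand factors).** The appeal of many products depends on a few unobserved quantities. Each product responds to them in its own unknown, nonlinear way, and some products do not respond at all.

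These examples raise two questions. How much regret can coordination save? Can an algorithm obtain the saving without knowing that any coordination exists?

### 1.2 Challenges in coordinated environments

The ADR-bandit algorithm of Komiyama et al. has regret $\tilde O(\sqrt{KMT})$ under detectable abrupt global changes, and $\tilde O(\sqrt K\,b^{1/3}T)$ under global drift of speed $b$. Neither bound is below the rate for unrestricted changes. The algorithm uses coordination to notice a change, and then discards its data and learns all $K$ arms again. Such bounds are vacuous once changes come faster than the arms can be tried.

Doing better requires memory, which brings three difficulties. The state of the environment is never observed. A segment may be too short to reveal whether a newly found arm is the best one. Finally, an algorithm that explores too little may see no evidence of what it is missing.

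**Table 1.** Regret up to logarithmic factors. The third column is attained by one algorithm with no tuning. Entries involving $M$ are capped at $\min\{T,\sqrt{KMT}\}$.

| Environment | General-purpose algorithms | This paper | Lower bound |
|---|---|---|---|
| Unrestricted | $\sqrt{KMT}$ | $\sqrt{KMT}$ | matches |
| Global, speed $b\ge 1/T$ | $(Kb)^{1/3}T$ | $b^{1/3}T+K^{1/3}T^{2/3}$ | matches |
| $g$ unknown global groups | $\sqrt{KMT}$ | $\sqrt{gMT}+(gK)^{1/3}T^{2/3}$ | matches, except for $g^{1/3}$ in the second term |
| $d$ hidden Lipschitz factors | $\sqrt{KMT}$ | $(M+K)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}$ | matches |

### 1.3 Contributions

First, we define a measure of coordination that applies to every environment, and we bound it in the settings above (Section 3).

Second, we introduce the algorithm RECALL and bound its regret in terms of this measure, with no structural or detectability assumption (Theorem 10). An arm earns the right to be tried again by outperforming the algorithm's current choice. Exploration is therefore paid for by regret that has already been demonstrated, which removes the need for tuning.

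Third, we prove lower bounds for the general result and for the rows of Table 1 (Theorem 11 and Corollary 12).

## 2. Related Work

### 2.1 Nonstationary bandits

*Unrestricted changes:* The optimal rates are $\sqrt{KMT}$ for $M$ segments (Auer et al., 2002) and $(KV)^{1/3}T^{2/3}$ for total variation $V$ (Besbes et al., 2014). Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) removed the need to know the amount of change. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) count only changes that affect the best arm, a refinement that we do not pursue. In all of these bounds, $K$ multiplies the amount of change. We take from Auer et al. (2019) the idea of checking arms at random times with consecutive pulls at several scales.

*Global changes:* Mukherjee and Maillard (2019) and Komiyama et al. (2021) use global changes to avoid forced exploration. Both restart after a detection. Their algorithms have logarithmic regret in stationary environments, and ours does not. By Garivier and Moulines (2011), that property is incompatible with near-optimality under unrestricted changes.

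### 2.2 Learning with memory

Bousquet and Warmuth (2002) introduced long-term memory for prediction with expert advice, and Zheng et al. (2019) extended it to bandits with sparse losses. Hong et al. (2020) study switching latent states when the reward model is known or has a known prior. Gafni et al. (2026) reuse data when tracking a single recurring mean.

The closest work in aim is that of Azizi et al. (2022), who compete with a small set of arms. Their algorithm needs the size of that set and the number of changes, and its bound includes a term of order $TM^{-1/3}$. In our setting the number of optimal arms may be large even when $\lambda$ is small.

Our tests scan all windows, in the manner of ADWIN (Bifet and Gavaldà, 2007). Paying hypotheses for promises that they keep is reminiscent of the auctions of Oesterheld et al. (2023).

## 3. Coordinated Environments

### 3.1 Multi-armed bandits

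Let $2\le K\le T$. At round $t$ the learner pulls an arm $I(t)\in[K]$ and observes only $X_{I(t),t}\in[0,1]$. The reward vectors are independent across rounds. Their means $\mu_t=(\mu_{a,t})_{a\in[K]}$ are unknown and fixed in advance. With $\mu_t^*=\max_a\mu_{a,t}$, the regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T(\mu_t^*-\mu_{I(t),t}).$$
The notation $\tilde O$ hides powers of $\log T$.

**Definition 1 (Pieces).** An *$r$-piece* is an interval of rounds in which $\|\mu_s-\mu_t\|_\infty\le r$ for all $s,t$.

A stationary segment is an $r$-piece for every $r$. An environment with variation $V=\sum_t\|\mu_{t+1}-\mu_t\|_\infty$ splits greedily into at most $1+V/r$ such pieces. It has *speed* $b$ if each term of this sum is at most $b$, in which case $V\le bT$.

### 3.2 Catalogues

A *scale* is a number $\Delta\in\{1,\frac12,\frac14,\dots\}$. We write $\lfloor x\rfloor_\Delta=\Delta\lfloor x/\Delta\rfloor$.

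**Definition 2 (Catalogue).** A *$\Delta$-catalogue* assigns a shortlist $Z_v\subseteq[K]$ to each multiple $v\in[0,1]$ of $\Delta$. For every $t$, with $v=\lfloor\mu_t^*\rfloor_\Delta$, some $a\in Z_v$ must satisfy $\mu_{a,t}\ge v-\Delta$. The *size* and *crowding* of the catalogue are, respectively,
$$\sum_v|Z_v|\qquad\text{and}\qquad \max_{t,v}\sum_{a\in Z_v}\frac{\Delta}{\Delta+|\mu_{a,t}-v|}.$$

Refuting the hypothesis that arm $a$ pays $v$ takes about $|\mu_{a,t}-v|^{-2}$ pulls, and loses at most about $|\mu_{a,t}-v|^{-1}$ relative to $v$. Crowding is thus the cost of going through one shortlist, in units of $1/\Delta$. A long shortlist has small crowding if most of its arms are easy to refute at any given time.

**Definition 3 (Coordination).** Let $M,N,\lambda\ge1$ and $r\in(0,1]$. An environment is *$(M,N,\lambda)$-coordinated at resolution $r$* if it splits into at most $M$ $r$-pieces and, at every scale $\Delta\ge r$, has a catalogue of size at most $N$ and crowding at most $\lambda$.

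This property persists when $r$ increases. Catalogues appear only in the analysis, and the learner is never given one.

**Definition 4 (Groups and factors).**

- An environment has *$g$ global groups with constant $C\ge1$* if the arms can be partitioned into at most $g$ groups such that $|\mu_{a',s}-\mu_{a',t}|\le C|\mu_{a,s}-\mu_{a,t}|$ for all rounds $s,t$ and all arms $a,a'$ in the same group.
- It has *$d$ factors* if $\mu_t=f(\theta_t)$, where $\theta_t\in[0,1]^d$ and $f$ is 1-Lipschitz in the maximum norms.

The case $g=1$ is the global condition that Komiyama et al. impose on gradual changes. The case $g=K$ is no restriction at all.

**Proposition 5 (Examples).** At every scale $\Delta$:

1. Every environment has a catalogue of crowding at most $K$.
2. With $g$ global groups, there is one of size at most $4gC/\Delta$ and crowding $O(gC^2\log T)$.
3. With $d$ factors, there is one of size and crowding at most $2\Delta^{-d}$.

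The proof is in Appendix C.

**Remark 6.** For abrupt changes, Komiyama et al. require the ratio condition only across each single changepoint. That weaker condition alone permits no improvement on $\sqrt{KMT}$ (Appendix D.3). We therefore use the condition for all pairs $s,t$ throughout.

## 4. Analysis of Bandits with Unknown Coordination

### 4.1 The RECALL algorithm

Let $H=\lceil\log_2T\rceil+1$, $\ell=\lceil c_0\ln T\rceil$ and $\mathrm{rad}(j)=\sqrt{\ell/j}$, where $c_0$ is a sufficiently large absolute constant.

**Stages.** RECALL runs in stages, each from scratch. The first has exploration rate $\epsilon$ equal to the smallest scale that is at least $\sqrt{K/T}$. Each new stage doubles $\epsilon$. A stage maintains an *incumbent* arm and a *level* $y$, the reward that the incumbent is believed to guarantee. Initially these are arm 1 and $0$.

**Lanes and steps.** A *lane* is a triple $(\Delta,i,B)$ consisting of a scale $\Delta\ge\epsilon$, an offset $i\in\{9,\dots,18\}$ and a *patience* $B\in\{1,2,4,\dots,2^{H-1},\infty\}$. For each lane put
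$$n=\ell/\Delta^2,\qquad w=\ell^4n.$$
Rounds are grouped into *steps*. A step has one round for the incumbent, followed by one round for each lane. The incumbent and level change only between steps. In a final incomplete step, the incumbent is pulled throughout.

**Targets and units.** The *target* of a lane is $v=\lfloor y\rfloor_\Delta+i\Delta$. The lane keeps a separate *unit* for each target $v\le1$, and only the unit of the current target acts. A unit is either idle, testing an arm, or riding an arm.

- A **test** pulls its arm in consecutive steps. It *fails* as soon as, for some $j$, the mean of its last $j$ rewards differs from $v$ by more than $3\,\mathrm{rad}(j)$. It is abandoned if the lane's target changes. It *passes* after $n$ pulls without failure, and a ride of the same arm follows. A test with $j$ pulls has *price* $\sqrt{j/n}$.
- A **ride** has the *claim* $u=v-5\Delta$. It pulls its arm whenever the lane's target is $v$, and is suspended otherwise. It *fails* as soon as the mean of all its $j$ rewards so far is below $u-\mathrm{rad}(j)$. Every $w$ pulls without failure complete a *lap*. After $B$ laps, the ride ends and *nominates* its arm with claim $u$.

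A unit becomes idle when its test fails or is abandoned, or when its ride ends.

**Tokens.** Each unit holds tokens, and each token has an arm and a rate. Every arm has one permanent *free* token of rate $\epsilon\Delta/K$. Each completed lap gives the ridden arm $H$ new *paid* tokens, with rates $1,\frac12,\dots,2^{-(H-1)}$. The price of a test is charged to the token that started it. A paid token is destroyed when its total charges exceed $2\ell$.

> **Algorithm 1: one step of RECALL**
>
> 1. Pull the incumbent.
> 2. For each lane, with target $v$:
>    - If $v>1$, pull the incumbent.
>    - Otherwise, if its unit has a test or ride in progress, make the next pull of it.
>    - Otherwise, each token of the unit *fires* independently, with probability equal to its rate. If none fires, pull the incumbent. If some fire, select one by a fixed rule and make the first pull of a test of its arm.
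> 3. Sum the level minus the reward of line 1 over the $j$ steps since the last reset, or since the stage began. If the sum exceeds $\sqrt{\ell j}$, **reset**: set $y=0$ and cancel all tests and rides, including suspended ones, in lanes of finite patience. Tokens are kept.
> 4. If there was no reset and some arms were nominated in this step, make the one with the highest claim the incumbent, and set $y$ to that claim.
> 5. End the stage if it has had more than $2\epsilon^2T$ resets, or if some lane has completed more than $\ell^7\epsilon T/(w\Delta)$ laps.

A ride delays the promotion of a better arm. The delay demonstrates that the level was too low, and the arm receives tokens in proportion to the demonstrated loss. Lanes of infinite patience never nominate an arm. They only measure what the other lanes are missing.

### 4.2 Properties of Algorithm 1

Suppose that the environment is $(M,N,\lambda)$-coordinated at a resolution $r$ that is a scale, and that
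$$\lambda M+KN'\le r^2T,\qquad N'=\min\{N,M\}.\tag{1}$$
Consider a stage with $\epsilon\le r$, and let $y_s$ be its level in step $s$. The *deficit* over an initial segment of steps is
$$D=\sum_s\ \max_{t\in\text{step }s}(\mu_t^*-y_s)_+ .$$
For a given lane, let $A$ be the number of completed laps and $S$ the total price of its tests over the same segment. Conditionally on the past, the next three lemmas hold together with probability at least $1-T^{-2}$.

**Lemma 7 (Exploration pays for itself).** For every lane and initial segment,
$$w\Delta A\le D,\qquad S\le\ell\epsilon\Delta T+\ell^2A,\qquad n\Delta S\le\ell^2\epsilon T+D/\ell^2.\tag{2}$$
The regret of the stage is $O(\ell^2D+\ell^4rT)$, where $D$ is its total deficit.

**Lemma 8 (A sufficient rate is kept).** If $\epsilon=r$, the stage lasts until round $T$.

**Lemma 9 (An insufficient rate is abandoned in time).** If $\epsilon\le r$, the total deficit of the stage is $O(\ell^{11}rT)$.

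**Proof sketch.** We ignore logarithms, fix a scale $\Delta$, and take $B\approx\lambda\Delta/r$. Rides of $B$ laps cost $MB/\Delta\approx\lambda M/r$ over all pieces.

Let $E$ be the total price of testing a catalogue entry at every step where its target is current. After $j$ successes the entry can afford the testing rate $jB/E$. Its waiting times then form a harmonic series with sum about $E/B$. Crowding bounds the sum of $E$ over the catalogue by $\lambda T$, so this waiting costs $\Delta\lambda T/B\approx rT$.

First discoveries cost $KN'/\epsilon$, which suffices when $\epsilon=r$. When $\epsilon<r$, a lane of infinite patience still discovers entries that account for a fraction $\epsilon/r$ of the deficit in excess of $rT$. It converts that deficit into laps, so the stage ends before the deficit is much larger than $rT$. The formal proofs are in Appendix B. ∎

### 4.3 Regret bounds of RECALL

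**Theorem 10 (Regret bound of RECALL).** There is an absolute constant $c$ such that, in any environment that is $(M,N,\lambda)$-coordinated at resolution $r$, with probability at least $1-1/T$,
$$\mathrm{Reg}(T)\le c\,(\ln T)^{14}\Big(rT+\sqrt{\big(\lambda M+K\min\{N,M\}\big)T}\Big).$$

**Proof.** Replace $r$ by the smallest scale that is at least $r$ and satisfies (1). If there is none, the bound exceeds $T$ and holds trivially. By (1) we have $r\ge\sqrt{K/T}$, so the first stage has $\epsilon\le r$. By Lemma 8, every stage has $\epsilon\le r$, and there are at most $H\le T$ stages. By Lemmas 7 and 9, each has regret $O(\ell^{13}rT)$. A union bound over the stages completes the proof. ∎

The same bound holds in expectation. Since RECALL receives none of $r,M,N,\lambda$, we may minimize over all valid choices.

**Theorem 11 (Lower bound).** Let $2\le\lambda\le N\le M$ and $\lambda\le K$ be integers with $\sqrt{(\lambda M+KN)/T}\le\lambda/N$. For every algorithm there is a Bernoulli environment, $(M,N,\lambda)$-coordinated at every resolution, in which
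$$\mathbb E[\mathrm{Reg}(T)]\ge\tfrac1{128}\sqrt{(\lambda M+KN)T}.$$

The side condition says that $N$ entries fit into $[0,1]$ with $\lambda$ entries per reward level. The proof is in Appendix D.

**Corollary 12 (Simultaneous optimality).** Let $M\le T$ count stationary segments, let $g\le K$, and fix $C\ge3$. The expected regret of RECALL satisfies all of the following bounds.

1. In every environment, it is $\tilde O\big(\min\{\sqrt{KMT},\ (KV)^{1/3}T^{2/3}+\sqrt{KT}\}\big)$.
2. With $g$ global groups, it is $\tilde O\big(\min\{\sqrt{gMT}+(gK)^{1/3}T^{2/3},\ (g(V+K))^{1/3}T^{2/3}\}\big)$.
3. With $d$ factors, it is $\tilde O\big((M+K)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}\big)$.

Conversely, the minimax expected regret is at least an absolute constant times:

- $\min\{T,\sqrt{KMT},\sqrt{gMT}+K^{1/3}T^{2/3}\}$ for $g$ global groups and $M$ segments;
- $b^{1/3}T+K^{1/3}T^{2/3}$ for one global group and speed $b\in[1/T,1]$;
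- $\min\{T,\sqrt{KMT},(M+K)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}\}$ for $d$ factors and $M$ segments.

**Remark 13 (Globally gradual changes).** In the gradual model of Komiyama et al., the product $KV$ of the unrestricted rate becomes the sum $K+V$, with $V=bT$. For example, take $K=\sqrt T$ and $b=1/\sqrt T$. Both their bound and the unrestricted bound are then vacuous, while the minimax regret is $\tilde\Theta(T^{5/6})$.

## 5. Conclusions

Coordination reduces the number of arms that a learner must reconsider after a change. RECALL obtains this reduction without knowing the form or degree of coordination, and it keeps the optimal guarantees for unrestricted changes.

The result is theoretical. Its logarithmic factors are large, and we report no experiments. We have not determined the optimal dependence on $C$, or whether the factor $g^{1/3}$ is necessary. The proof also requires the means to be fixed in advance.

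## References

- Y. Abbasi-Yadkori, A. György, N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 2023.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
- O. Besbes, Y. Gur, A. Zeevi. Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards. arXiv:1405.3316, 2014.
- A. Bifet, R. Gavaldà. Learning from time-changing data with adaptive windowing. *SDM*, 2007.
- O. Bousquet, M. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.
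- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. *COLT*, 2019.
- T. Gafni, G. Iyengar, A. Zeevi. Data reuse in non-stationary learning. arXiv:2610.10340, 2026.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, M. Ghavamzadeh, C. Boutilier. Non-stationary latent bandits. arXiv:2012.00386, 2020.
- J. Komiyama, E. Fouché, J. Honda. Finite-time analysis of globally nonstationary multi-armed bandits. arXiv:2107.11419, 2021.
- S. Mukherjee, O.-A. Maillard. Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits. arXiv:1905.13159, 2019.
- C. Oesterheld, A. Demski, V. Conitzer. A theory of bounded inductive rationality. *TARK*, 2023.
- J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
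- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.
- K. Zheng, H. Luo, I. Diakonikolas, L. Wang. Equipping experts/bandits with long-term memory. *NeurIPS*, 2019.

## Appendix A. Lemmas

**Lemma 14 (Martingale bounds).** Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted, with conditional means $\bar Y_k$.

(a) For fixed $j$, we have $|\sum_{k\le j}(Y_k-\bar Y_k)|\le\sqrt{\ell j}$ except with probability $2e^{-2\ell}$.

(b) Except with probability $2e^{-\ell/2}$, all partial sums satisfy $\sum Y_k\le2\sum\bar Y_k+\ell$ and $\sum\bar Y_k\le2\sum Y_k+\ell$.

**Proof.** Part (a) is the Azuma–Hoeffding inequality. For (b), convexity gives $e^{Y}\le1+2Y$ and $e^{-Y}\le1-Y/2$ on $[0,1]$. Hence $\exp\sum(Y_k-2\bar Y_k)$ and $\exp\sum(\bar Y_k/2-Y_k)$ are supermartingales, and Ville's inequality applies. ∎

**Conventions.** In Appendices A and B we assume (1), fix a stage with $\epsilon\le r$, and condition on the history before it. We often use $\epsilon^2T\ge K$ and $M\le r^2T$. Constants in $O(\cdot)$ do not depend on $c_0$. We take $c_0$ large enough that $\ell\ge200H$ and that $\ell$ exceeds these constants.

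We analyze the *unstopped run*, which ignores line 5 and continues to round $T$. The actual stage is an initial segment of it. We draw in advance all rewards, and an independent coin for every possible token and step. Fix a partition into at most $M$ $r$-pieces. The first mean vector of a piece is its *representative*. Fewer than $M$ steps fail to lie inside a piece.

We work on the intersection of six events, (G1) to (G6). Each consists of $T^{O(1)}$ statements that individually fail with probability at most $2e^{-\ell/2}$. The intersection therefore has probability at least $1-T^{-2}$. The first two follow from Lemma 14(a), and the others are introduced where they are used.

- **(G1)** For every arm $a$ and lane, $|\sum(X_{a,t}-\mu_{a,t})|\le\sqrt{\ell j}$ over the lane's rounds in any $j$ consecutive steps.
- **(G2)** The same bound holds for the first $j$ pulls of any ride, and for the pulls of line 1 in any $j$ consecutive steps.

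Whenever a unit acts, $i\ge9$ gives
$$y_s\le v-8\Delta=u-3\Delta.\tag{3}$$
In particular, the level never decreases except at a reset.

**Lemma 15 (Tests and rides).** Consider a unit with scale $\Delta$ and target $v$, and an arm $a$.

(a) A test does not fail while $|\mu_{a,t}-v|\le2\Delta$ at all its pulls. A ride does not fail while $\mu_{a,t}\ge u$ at all its pulls.

(b) If $\Delta\ge r$ and a test lying inside a piece passes, then $\mu_{a,t}\ge u$ throughout that piece.

(c) If $\Delta\ge r$, the price of a test is at most $9\sum_x\Delta/(\Delta+|x_a-v|)$, where $x$ runs over the representatives of the pieces that the test meets.

(d) The sum of $y_s-\mu_{a,t}$ over a test is at most $5n\Delta$ times its price. The same sum over a ride is at most $n\Delta$.

**Proof.** Note that $\mathrm{rad}(j)\ge\Delta$ for $j\le n$, with equality at $j=n$.

(a) This follows from (G1), from (G2), and from $2\Delta+\mathrm{rad}(j)\le3\,\mathrm{rad}(j)$.

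(b) The empirical mean is at least $v-3\Delta$, so the average true mean is at least $v-4\Delta$. The mean varies by at most $\Delta$ in the piece.

(c) Suppose that the test makes $j$ pulls in a piece with representative $x$. If $j\ge2$, the window formed by the first $j-1$ of them caused no failure. Then (G1) gives $\Delta+|x_a-v|\le6\,\mathrm{rad}(j-1)$, and so $\sqrt{j/n}\le9\Delta/(\Delta+|x_a-v|)$. This also holds for $j=1$, because $n^{-1/2}\le\Delta$. Now sum over pieces, using subadditivity of the square root.

(d) A test with $j$ pulls had not failed after $j-1$ pulls. Thus
$$\sum(v-\mu_{a,t})\le3\sqrt{\ell j}+1+\sqrt{\ell j}\le5\sqrt{\ell j}=5n\Delta\sqrt{j/n}.$$
For a ride, the same reasoning and (3) give the bound $2\sqrt{\ell j}+1-3\Delta j\le\ell/(3\Delta)+1\le n\Delta$. ∎

## Appendix B. Proofs for RECALL

### B.1 Proof of Lemma 7

Suppose that a ride completes $p\ge1$ laps. By (G2), its average true mean over those laps is at least $u-2\,\mathrm{rad}(pw)\ge u-2\Delta$. By (3), these steps contribute at least $pw\Delta$ to $D$. Rides of one lane use different steps, so $w\Delta A\le D$.

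In each step, some free token of the lane fires with probability at most $\epsilon\Delta$. Lemma 14(b) gives:

- **(G3)** In each lane, free tokens start at most $2\epsilon\Delta T+\ell\le\ell\epsilon\Delta T$ tests.

Every price is at most 1. The lane has created $HA$ paid tokens, each charged at most $2\ell+1$. This proves the second inequality of (2). The third follows from the first two, since $n\Delta=\ell/\Delta$ and $w=\ell^4n$.

We now bound the regret of the actual stage. In a period of $j$ steps between resets, line 3 and (G2) bound the sum of $y_s-\mu_{I(t),t}$ over the pulls of line 1 by $3\sqrt{\ell j}$. There are at most $2\epsilon^2T+2\le3\epsilon^2T$ periods. By the Cauchy–Schwarz inequality, these pulls have total regret at most $D+\ell\epsilon T$.

In a step inside a piece, any other pull of the incumbent has regret at most $2r$ more than the pull of line 1. By Lemma 15(d), the tests and rides of one lane have regret at most $D+6n\Delta S$, because each ride follows a test of price 1. A step has at most $\ell^2$ rounds, and at most $M$ steps are incomplete or cross a boundary. Adding these contributions gives $O(\ell^2D+\ell^4rT)$. ∎

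### B.2 Opportunities and misses

Fix a scale $\Delta\ge r$, a catalogue for it as in Definition 3, and an offset $i$.

Give each piece a *key* $z=(a,v)$ as follows. If $x$ is its representative and $x^*=\max_{a'}x_{a'}$, then $v=\lfloor x^*\rfloor_\Delta$, and $a\in Z_v$ satisfies $x_a\ge v-\Delta$. There are at most $N'$ distinct keys, and
$$|\mu_{a,t}-v|\le2\Delta\quad\text{throughout the piece.}\tag{4}$$
A step is *relevant* if it lies inside a piece and $\lfloor y_s\rfloor_\Delta+i\Delta$ equals the value $v$ of that piece's key. Let $R_{\Delta,i}$ count the relevant steps.

If $x^*-y_s>9r$, then $x^*-y_s\in(9\Delta,18\Delta]$ for some scale $\Delta\ge r$. The step is then relevant for that scale and some $i\in\{9,\dots,18\}$. Hence, over any initial segment,
$$D\le M+10rT+19\sum_{\Delta\ge r}\sum_{i=9}^{18}\Delta R_{\Delta,i}.\tag{5}$$
The double sum has at most $10H$ terms.

An *epoch* is a maximal run of steps inside one piece with no reset between them. The level is nondecreasing in an epoch, so the relevant steps of an epoch form an interval.

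Let $B$ be the least power of two that is at least $\lambda\Delta/r$. By (1), $\lambda\Delta/r\le T$, so $B$ is an available patience. Moreover,
$$MBw\le2\ell^5rT/\Delta.\tag{6}$$
We study the *active* lane $(\Delta,i,B)$ and the *passive* lane $(\Delta,i,\infty)$. A relevant step $s$ of the unstopped run is an *opportunity* for the key of its piece under the following conditions.

- In the active lane, the steps $s,\dots,s+n+Bw-1$ are all relevant and lie in one epoch.
- In the passive lane, the steps $s,\dots,s+n-1$ are all relevant and lie in one piece, and this piece has at least $n+Bw$ relevant steps from $s$ onward.

An opportunity for $(a,v)$ is *open* if the unit is idle at its start and no token of another arm fires. An open opportunity is a *hit* if a token of $a$ fires, and a *miss* otherwise. A step is *busy* if the lane makes a pull for a test or a ride. Every opportunity is thus either busy or a miss.

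By (4) and Lemma 15(a), after a hit the arm $a$ completes at least $B$ laps before the unit is next idle.

**Lemma 16 (Misses).** In either lane, a key $z$ has at most $\ell K/(\epsilon\Delta)$ misses before its first hit. It has at most $m_z$ misses afterwards, where
$$\sum_zm_z\le19\ell^3rT/\Delta.$$
In the passive lane, neither the opportunities nor the numbers $m_z$ depend on that lane's coins.

**Proof.** We bound probabilities conditionally on all rewards.

*Step 1: total price of testing.* For $z=(a,v)$, let $c_z(s)$ be the price of a test of $a$ at target $v$ that starts in this lane at step $s$ and is never abandoned or cancelled. This is a function of the rewards. Let $E_z$ be the sum of $c_z(s)$ over the steps with target $v$, and put $E_z'=\max\{1,E_z\}\le T$.

Lemma 15(c) uses only (G1), so it applies to these hypothetical tests. At step $s$, only keys with the current target contribute, and their arms lie in one shortlist. Their total contribution is at most $9\lambda$ times the number of pieces met in steps $s,\dots,s+n-1$. Each boundary between pieces is counted for at most $n$ values of $s$. Since $nM\le\ell T$,
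$$\sum_zE'_z\le M+9\lambda(T+nM)\le19\ell\lambda T.\tag{7}$$

*Step 2: some tokens survive.* Apply Lemma 14(b) to a token's coin times $c_z(s)$, over the steps with target $v$. This gives:

- **(G4)** A token of rate $q$ belonging to key $z$ is charged at most $2qE_z+\ell$.

Let $q_z$ be the largest paid rate that is at most $1/E_z'$. Then $q_z\ge1/(2E_z')$, and tokens of $z$ with this rate are never destroyed. At any open opportunity after $j$ hits, the tokens of $z$ therefore have total rate at least $jBq_z$.

*Step 3: runs of misses.* Fix $z=(a,v)$. Reveal all coins except those of arm $a$ in this unit at steps $s$ and later. We claim that this information determines whether $s$ is an open opportunity for $z$.

The passive lane never affects the levels or resets, so the claim holds there. This also proves the last sentence of the lemma, since $m_z$ will be a function of $E_z$. In the active lane, a unit that is idle at the start of step $s$ cannot nominate before the end of step $s+n+Bw-1$. Its coins from $s$ onward thus cannot affect the levels and resets that define the opportunity.

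Given the revealed information, an open opportunity is a miss with probability at most $e^{-\pi_s}$, where $\pi_s$ is the total rate of the tokens of $z$. Consider the open opportunities for $z$ after its $j$th hit. Along them, $\exp(\sum\pi_s)$ times the indicator that all have been misses is a supermartingale. Ville's inequality gives:

- **(G5)** For each key and each $j\ge0$, the sum of $\pi_s$ over the misses that follow exactly $j$ hits is at most $\ell$.

For $j=0$, the free token gives $\pi_s\ge\epsilon\Delta/K$, which proves the first claim. The later misses number at most
$$\sum_{j=1}^T\frac{\ell}{jBq_z}\le\frac{\ell^2E_z'}{B}=:m_z.$$
The bound on $\sum_zm_z$ follows from (7) and $B\ge\lambda\Delta/r$. ∎

### B.3 Proof of Lemma 8

Here $\epsilon=r$, so every lane has $\Delta\ge r$. We show that the unstopped run never meets a condition of line 5.

*Resets.* Suppose that a step inside a piece ends with a reset. Any later nomination inside this piece comes from a test that began after the reset. By Lemma 15(b), the incumbent's mean is at least the level in all remaining steps inside the piece. By (G2), none of these steps ends with a reset. Counting also the steps that cross a boundary, there are at most $2M\le2\epsilon^2T$ resets. There are also at most $2M$ epochs.

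*Deficit.* Fix $(\Delta,i)$ and consider the active lane. Its relevant steps fall into four classes.

1. At most $2M(n+Bw)$ are not opportunities.
2. At most $nS$ are spent on tests, because $j\le n\sqrt{j/n}$ for $j\le n$.
3. At most $N'\ell K/(r\Delta)+\sum_zm_z$ are misses, by Lemma 16.
4. At most $4MBw$ are spent on rides.

To justify the last bound, consider the interval of relevant steps of one epoch. At most one ride in it comes from a test that began before the interval. A ride whose test lies in the interval cannot fail there, by Lemma 15(a) and (b). It either lasts to the end of the interval or nominates its arm. In the second case the interval also ends, because either a reset occurs or, by (3), the level rises by at least $3\Delta$. Each interval therefore meets at most two rides, each of at most $Bw$ pulls.

Using (1), (2), (6) and Lemma 16, we obtain
$$\Delta R_{\Delta,i}\le O(\ell^5rT)+D/\ell^2.$$
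Substituting into (5) and using $190H\le\ell$ gives $D\le O(\ell^6rT)+D/\ell$. Thus $D\le\ell^7rT$. By the first inequality of (2), no lane exceeds its limit on laps. ∎

### B.4 Proof of Lemma 9

Let $\tau$ be the last step of the actual stage. Fix $\Delta\ge r$ and $i$, and consider the passive lane. All counts below are taken up to $\tau$.

*Busy steps.* Line 5 gives $wA\le\ell^7\epsilon T/\Delta+w\le2\ell^7\epsilon T/\Delta$. There are at most $S$ rides, and each has at most one incomplete lap. By (2), the number of busy steps is at most
$$nS+w(A+S)\le U:=\ell^{10}\epsilon T/\Delta.$$

*Opportunities.* Let $Q$ be the number of opportunities up to $\tau$. They are the first $Q$ opportunities of the unstopped run. Put $h=K/(r\Delta)\ge1$.

Call one of these opportunities, with key $z$, *early* if at least $h+m_z$ later ones among the first $Q$ have the same key. Call it *new* if it is open and its key has had no earlier hit. We make three observations.

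- At most $N'(h+1)+\sum_zm_z$ opportunities are not early.
- At most $U+\sum_zm_z$ are not new. Each of these is busy or is a miss after a first hit.
- At most $U/h$ are early, new and hits. Each such hit is followed by at least $h$ busy opportunities for its key, and these hits have distinct keys.

For a fixed value of $Q$, the set of early opportunities does not depend on the passive lane's coins, by Lemma 16. Condition on the rewards and on all other lanes' coins. Reveal this lane's coins step by step, with those of the key's arm last. Each new opportunity is then a hit with conditional probability at least $\epsilon\Delta/K$. Lemma 14(b), with a union bound over the possible values of $Q$, gives:

- **(G6)** For every $Q\le T$, the number of early new opportunities is at most $(2k+\ell)K/(\epsilon\Delta)$, where $k$ is the number of hits among them.

We apply this to the realized $Q$ and obtain
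$$Q\le N'(h+1)+U+2\sum_zm_z+\Big(\frac{2U}{h}+\ell\Big)\frac K{\epsilon\Delta}.$$
By (1), $N'h\le rT/\Delta$. Also,
$$\frac{UK}{h\epsilon\Delta}=\frac{Ur}{\epsilon}=\frac{\ell^{10}rT}{\Delta},\qquad \frac K\epsilon\le\epsilon T\le rT.$$
Hence $Q=O(\ell^{10}rT/\Delta)$.

*Other relevant steps.* At most $M+2\epsilon^2T+1\le4r^2T$ epochs begin by step $\tau$. A relevant step that is not an opportunity is among the last $n$ relevant steps of its epoch, or among the last $n+Bw$ of its piece. By (6), there are at most $4r^2Tn+M(n+Bw)=O(\ell^5rT/\Delta)$ such steps.

Therefore $\Delta R_{\Delta,i}=O(\ell^{10}rT)$, and (5) gives $D=O(\ell^{11}rT)$. ∎

## Appendix C. Proofs for the Examples

### C.1 Proof of Proposition 5

For part 1, take $Z_v=[K]$.

For part 2, fix a group $G$ and an arm $a_0\in G$, and measure distances in the maximum norm over $G$. For each $v$, consider the mean vectors $x$ that have an optimal arm in $G$ and satisfy $\lfloor x^*\rfloor_\Delta=v$. Choose a maximal set of them, called *centres*, with pairwise distances greater than $\Delta$. For each centre $c$, put an optimal arm $a(c)\in G$ into $Z_v$. Every vector $x$ under consideration is within $\Delta$ of some centre $c$, and then $x_{a(c)}\ge v-\Delta$. Doing this for all groups gives a catalogue.

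Centres whose values $v$ differ by at least $2\Delta$ are also more than $\Delta$ apart. So among the centres with a given parity of $v/\Delta$, the $a_0$-coordinates are more than $\Delta/C$ apart. The group therefore contributes at most $2(C/\Delta+1)\le4C/\Delta$ entries.

For any mean vector $x$ of the environment and any centre $c$ for $v$,
$$\Delta+|x_{a(c)}-v|\ge|x_{a(c)}-c_{a(c)}|\ge|x_{a_0}-c_{a_0}|/C.$$
On each side of $x_{a_0}$, order these centres by $|x_{a_0}-c_{a_0}|$ and index them from $j=0$. The $j$th has $|x_{a_0}-c_{a_0}|\ge j\Delta/C$, so it contributes at most $\min\{1,C^2/j\}$ to the crowding. There are at most $T$ centres, so the group contributes $O(C^2\log T)$.

For part 3, divide $[0,1]^d$ into $\Delta^{-d}$ cubes of side $\Delta$. Within a cube, $\lfloor\mu_t^*\rfloor_\Delta$ takes at most two values. For each cube and each value $v$ that occurs in it, choose one corresponding round and put its optimal arm into $Z_v$. This arm has mean at least $v-\Delta$ throughout the cube. Finally, crowding never exceeds size. ∎

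### C.2 Upper bounds in Corollary 12

Apply Theorem 10 with Proposition 5, using either $M$ or $1+V/r$ pieces.

- For part 1, take $r=1/T$ or $r=\max\{1/T,(KV/T)^{1/3}\}$.
- For part 2, take $r=(gK/T)^{1/3}$ or $r=(g(V+K)/T)^{1/3}$.
- For part 3, take $r=((M+K)/T)^{1/(d+2)}$.

If the chosen $r$ exceeds 1, the claimed bound is trivial. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 A hidden class of arms

The following is the standard change-of-measure argument of Auer et al. (2002).

**Lemma 17.** Partition the arms into $k\ge2$ nonempty classes, and consider consecutive blocks of $L$ rounds. In each block, an independent, uniformly random *hidden* class has Bernoulli mean $\beta_t+\gamma_t$, and all other arms have mean $\beta_t$. Suppose that $\beta_t$ and $\gamma_t$ are deterministic, that all means lie in $[\frac14,\frac34]$, and that $0\le\gamma_t\le\delta\le\frac18\sqrt{k/L}$. Then every algorithm has expected regret at least $\frac14\sum_t\gamma_t$ over these blocks.

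**Proof.** Condition on the history before a block. Let $P_j$ be the law of the block when class $j$ is hidden, and $P_0$ its law when no class is raised. A pull of class $j$ contributes at most $16\delta^2/3$ to $\mathrm{KL}(P_0\|P_j)$, and other pulls contribute nothing. Hence $\sum_j\mathrm{KL}(P_0\|P_j)\le16L\delta^2/3$.

By the inequalities of Pinsker and Jensen, the average total variation distance between $P_0$ and $P_j$ is at most $\sqrt{8L\delta^2/(3k)}<\frac14$. In each round, the hidden class is therefore pulled with probability at most $\frac1k+\frac14\le\frac34$. ∎

We use two piecewise stationary forms. Each has $m\le T$ blocks of length $\lfloor T/m\rfloor$ and $\gamma_t=\delta$, and keeps its last mean vector in any remaining rounds.

- The *flat* form has $\beta_t=\frac14$.
- The *staircase of width $p$* has $k=K$, and $\beta_t=\frac14+2\delta\lfloor j/p\rfloor$ in block $j=0,\dots,m-1$.

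If $\delta\le\frac18\sqrt{km/T}$ and the means are in range, some realization of the hidden classes has expected regret at least $\delta T/8$.

### D.2 Proof of Theorem 11

First take the flat form with $k=\lambda$, $m=M$ and $\delta=\frac18\sqrt{\lambda M/T}$. It has at most $\lambda$ distinct mean vectors. Listing one optimal arm for each gives size and crowding at most $\lambda$ at every scale. The regret is at least $\sqrt{\lambda MT}/64$.

Next take the staircase of width $\lambda$ with $m=N$ and $\delta=\frac18\sqrt{KN/T}$. The side condition gives $\delta\le\lambda/(8N)$, so the means are in range.

Fix a scale and a value $v$ that occurs as a rounded optimal mean. A block with this value and baseline $\beta_t\ge v$ is served by any arm. The other blocks with this value have baselines in $[v-\delta,v)$. They lie on a single stair, so there are at most $\lambda$ of them. Let $Z_v$ consist of their hidden arms, or of one arbitrary arm if there are none. This catalogue has size at most $N$ and crowding at most $\lambda$. The regret is at least $\sqrt{KNT}/64$.

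The larger of the two bounds proves the theorem. ∎

### D.3 Lower bounds in Corollary 12 and Remark 6

*Groups.* Take the flat form with $k=\max\{2,g\}$, $m=M$ and $\delta=\frac18\min\{1,\sqrt{kM/T}\}$. Each class is a global group with constant 1. When $k=2$, the two possible mean vectors differ by $\delta$ in every coordinate, so all arms form one global group. This gives $\Omega(\min\{T,\sqrt{gMT}\})$.

Next take the staircase of width 1 with
$$m=\min\{M,\lceil(T/K)^{1/3}\rceil\},\qquad\delta=\tfrac18\min\{\sqrt{KM/T},(K/T)^{1/3}\}.$$
Here $2\delta m\le\frac12$, so the means are in range. Between blocks $j<j'$, every arm rises by $2(j'-j)\delta$ up to an error of $\delta$. All arms thus form one global group with constant 3. This gives $\Omega(\min\{\sqrt{KMT},K^{1/3}T^{2/3}\})$. The larger of the two bounds is the stated one, up to a constant.

*Speed $b$.* Use $\lfloor T/L\rfloor$ blocks of length $L$, where $2\le L\le T$. In the $j$th round of a block let $\gamma_t=(2\delta/L)\min\{j,L-j\}$, and let $\gamma_t=0$ after the last block. Then $\sum_t\gamma_t\ge\delta T/6$. We apply Lemma 17 twice.

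- Take $k=2$, $L=\max\{2,\lceil b^{-2/3}\rceil\}$, $\delta=b^{1/3}/8$ and $\beta_t=(1-\gamma_t)/2$. Between any two rounds all arms move by the same absolute amount, and the speed is at most $\delta/L\le b$. The regret is $\Omega(b^{1/3}T)$.
- Take $k=K$, $L=\lceil K^{1/3}T^{2/3}\rceil$, $\delta=(K/T)^{1/3}/16$ and $\beta_t=\frac14+\frac t{4T}$. Every one-round increment of every arm lies in $[\frac1{8T},\frac3{8T}]$. The changes are therefore global with constant 3 and have speed at most $b$. The regret is $\Omega(K^{1/3}T^{2/3})$.

*Factors.* Let $\rho\le1$ be the claimed bound divided by $T$. Put $p=\lceil2\rho^{-d}\rceil$ and $\delta=\rho/8$. Use the flat form with $(k,m)=(\min\{p,K\},M)$ if $M\ge K$, and with $(k,m)=(K,\min\{p,M\})$ otherwise. In both cases $km\ge\rho^2T$, and at most $p$ mean vectors occur.

These vectors are within $\delta$ of each other. Assign them to distinct points of a grid of spacing $\rho/4$ in $[0,1]^d$, which has at least $p$ points. The assignment is 1-Lipschitz, and it extends coordinatewise to a 1-Lipschitz map on the cube. The regret is $\Omega(\rho T)$.

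*Remark 6.* Take $k=K$, $m=M$ and $\gamma_t=\delta=\frac18\min\{1,\sqrt{KM/T}\}$. Let the baseline alternate between $\frac14$ and $\frac14+2\delta$ from block to block. At each changepoint every arm moves by an amount in $[\delta,3\delta]$, yet Lemma 17 gives regret $\Omega(\min\{T,\sqrt{KMT}\})$. ∎
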